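\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{Def}{Definition}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Ex}[Def]{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dis}{\mathbf{d}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\md}{\mathbf{m}_n}

\begin{document}

\title{A Short Proof of Uniform Finite Sample Stickiness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near the branch point of a $K$-spider, sample Fr\'echet means can fluctuate less than Euclidean means over long ranges of sample sizes. \citet{UTH23} quantified this by a bound on the variance modulation in terms of folded moments. We derive their theorem from one pointwise inequality on the spider and one normal approximation on the real line. This dispenses with the auxiliary events and the conditioning of the original argument, which has a gap at the conditioning step. It also gives a smaller bound, valid at every sample size.
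\end{abstract}

\section{Introduction to Uniform Finite Sample Stickiness}

Phylogenetic trees and many other data objects lie in metric spaces without a linear structure. For i.i.d.\ random variables $X,X_1,X_2,\ldots$ in such a space $(Q,\dis)$, the roles of expectation and average are played by the means of \citet{F48},
\[
\mu=\argmin_{q\in Q}\E[\dis^2(X,q)]\,,\qquad
\mu_n=\argmin_{q\in Q}\sum_{j=1}^n\dis^2(X_j,q)\,.
\]
On Hadamard spaces, given a finite second moment, both exist uniquely \citep{Sturm2003}. The mean is \emph{sticky} if almost surely $\mu_n=\mu$ for all large $n$. \citet{HHMMN13} described when this happens on open books, and \citet{Jaffe2026} studies how long it takes. A nonsticky mean close to a singularity may still show reduced fluctuation at moderate sample sizes. The following notions, due to \citet{Pennec2019} and \citet{UTH23}, respectively, make this precise.

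\begin{Def}
The \emph{variance modulation} at sample size $n$ is
\[
\md=\frac{n\,\E[\dis^2(\mu_n,\mu)]}{\E[\dis^2(X,\mu)]}\,.
\]
\end{Def}

\begin{Def}
Let $N\geq1$ and $l\geq 2$ be integers and $\rho\in(0,1)$. We call $X$ \emph{finite sample sticky of level $\rho$, with scale $l$ and basis $N$}, if its mean is nonsticky and $0<\md<1-\rho$ whenever $N\leq n\leq N^l$.
\end{Def}

The main result of \citet[Theorem 8]{UTH23} is an explicit criterion for this property on the $K$-spider, which for $K=3$ is the smallest nontrivial tree space of \citet{BHV01}. Theirs is the only argument for it that we know of. They compare the folded sample mean with the folded averages, deduce $\md\leq 1$, estimate the probabilities of certain events, and condition on the union $A$ of these events. In the last step $\E[\dis^2(\mu_n,\mu)\mid A]$ is replaced by $\E[\dis^2(\mu_n,\mu)]$. Example \ref{ex:gap} shows that this step, and the intermediate inequality it produces, are false in general.

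The criterion itself is true, and we prove it with two lemmas. Lemma \ref{lem:legs} bounds the mean squared error by a sum with one term per leg, each involving only an average of real random variables. Lemma \ref{lem:line} estimates such a term. The only result we quote without proof is the Berry--Esseen theorem, with the known range of its constant; this constant appears in the criterion.

The folding maps and the description of means through them are due to \citet{HHMMN13}. Applying the Berry--Esseen theorem leg by leg is the idea of \citet{UTH23}. To pass from probabilities to second moments we add the standard device of smoothing and the replacement argument of \citet{Lindeberg1922}, both carried out in full. Better constants for smooth test functions are known \citep[Theorem 4]{Tyurin2009}, but are not needed.

\section{Model Space: The K-Spider, Leg by Leg}

We keep the notation of \citet{UTH23}, and write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

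\begin{Def}
For $K\geq3$, the \emph{$K$-spider} $\cS_K$ consists of the pairs $(x,i)$ with $x\geq0$ and $1\leq i\leq K$, all pairs $(0,i)$ being identified to the \emph{origin} $\bo$. The distance from $(x,i)$ to $(y,j)$ is $|x-y|$ if $i=j$ and $x+y$ otherwise. The $i$-th \emph{leg} is $L_i=(0,\infty)\times\{i\}$. The $i$-th \emph{folding map} $F_i:\cS_K\to\R$ sends $(x,j)$ to $x$ if $j=i$ and to $-x$ otherwise. For $X$ with finite second moment put
\[
m_i=\E[F_i(X)]\,,\qquad \sigma_i^2=\E[(F_i(X)-m_i)^2]\,,\qquad
\eta_{n,i}=\frac1n\sum_{j=1}^nF_i(X_j)\,.
\]
We call $X$ \emph{nondegenerate} if at least three legs have positive probability.
\end{Def}

Since $F_i+F_j\leq0$ for $i\neq j$, we have
\begin{equation}\label{eq:pair}
m_i+m_j\leq0\quad\text{and}\quad\eta_{n,i}+\eta_{n,j}\leq0\qquad(i\neq j)\,.
\end{equation}
In particular at most one $m_i$, and at most one $\eta_{n,i}$, is positive. For $x\geq 0$,
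\begin{equation}\label{eq:frechet}
\E[\dis^2(X,(x,i))]=\E[(F_i(X)-x)^2]=\E[\dis^2(X,\bo)]-2xm_i+x^2\,.
\end{equation}
Hence $\mu=(m_i,i)$ if $m_i>0$, and $\mu=\bo$ if no $m_i$ is positive. Applied to the empirical distribution, this gives the same description of $\mu_n$ in terms of the $\eta_{n,i}$, cf.\ \citet[Lemma 3.3]{HHMMN13}.

\begin{Lem}\label{lem:legs}
If $\mu\in L_k$, then
\[
\E[\dis^2(\mu_n,\mu)]\leq\sum_{i=1}^K\E\big[(\eta_{n,i}-F_i(\mu))\,(\eta_{n,i})_+\big]\,.
\]
\end{Lem}

\begin{proof}
Since $\E[\eta_{n,k}]=m_k$, it suffices to show that, pointwise,
\[
\dis^2(\mu_n,\mu)\leq\sum_{i=1}^K(\eta_{n,i}-F_i(\mu))\,(\eta_{n,i})_+\;+\;m_k(m_k-\eta_{n,k})\,.
\]
Let $y=\dis(\mu_n,\bo)$. If $\mu_n\in L_k$, then $\eta_{n,k}=y$ and both sides equal $(y-m_k)^2$. Otherwise the sum equals $(y+m_k)y$, and $-\eta_{n,k}\geq y$; this is clear for $\mu_n=\bo$ and follows from \eqref{eq:pair} for $\mu_n\neq\bo$. So the right side is at least $(y+m_k)^2$, which is the left side.
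\end{proof}

\section{Bounding the Variance Modulation}

Let $Z$ be standard normal with distribution function $\Phi$.

\begin{Th}[Berry--Esseen; \citealp{Esseen1945,Esseen1956,Shevtsova2011}]\label{th:BE}
There is an absolute constant $C_S$ with the following property. If $\xi_1,\ldots,\xi_n$ are i.i.d.\ with mean $0$, variance $1$ and $\beta=\E[|\xi_1|^3]<\infty$, then $W=(\xi_1+\dots+\xi_n)/\sqrt n$ satisfies
\[
\sup_{x\in\R}|\Prb\{W\leq x\}-\Phi(x)|\leq\delta:=\frac{C_S\,\beta}{\sqrt n}\,.
\]
One may take $C_S=0.4748$, and every valid constant exceeds $0.4097$.
\end{Th}

Fix any valid constant $C_S$. About its size we use only that $C_S\geq 2/5$.

\begin{Lem}\label{lem:line}
With $W$ and $\delta$ as in Theorem \ref{th:BE}, for all $a\geq0$ and $b\in\R$,
\[
\E[(W-a)(W-b)_+]<\Phi(-b)+\Big(1+\frac{(a-b)^2}{4}\Big)\delta\,.
\]
\end{Lem}

\begin{proof}
Let $h(w)=(w-a)(w-b)_+$. Since $a\geq0$, integration by parts gives
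\begin{equation}\label{eq:gauss}
\E[h(Z)]\leq\E[Z(Z-b)_+]=\Phi(-b)\,.
\end{equation}
We split $h$ into a smooth part $g$ and a monotone part $h-g$. With $c=(a+b)/2$ and $U$ uniform on $[-1,1]$, put
\[
g(w)=\E[(w-c+U)_+^2]=\tfrac16\big((w-c+1)_+^3-(w-c-1)_+^3\big)\,.
\]

\emph{The monotone part.} By Jensen's inequality, for $w\neq b$,
\[
g'(w)\geq2(w-c)_+\geq2(w-c)\mathbf 1_{\{w>b\}}=h'(w)\,.
\]
So the continuous function $g-h$ is nondecreasing. It equals $0$ far to the left and $\frac13+\frac14(a-b)^2$ far to the right, hence it is the distribution function of a measure $\nu$ of that mass. By Fubini's theorem and Theorem \ref{th:BE},
\begin{equation}\label{eq:monotone}
\begin{split}
\E[(h-g)(W)]-\E[(h-g)(Z)]&=\int\big(\Prb\{W\leq x\}-\Phi(x)\big)\,\nu(dx)\\
&\leq\Big(\frac13+\frac{(a-b)^2}{4}\Big)\delta\,.
\end{split}
\end{equation}

\emph{The smooth part.} As $g''$ is nondecreasing and $1$-Lipschitz, Taylor's formula gives
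\[
-\tfrac16x_-^3\leq g(y+x)-g(y)-xg'(y)-\tfrac12x^2g''(y)\leq\tfrac16x_+^3\,.
\]
In $\E[g(W)]$, replace the $\xi_j$ one at a time by independent copies of $Z$, each time expanding around the sum $y$ of the other $n-1$ terms. By independence the terms of order at most two cancel, so each replacement lowers the expectation by at most $(\E[(\xi_1)_+^3]+\E[Z_-^3])/(6n^{3/2})$. Here $\E[Z_-^3]=\sqrt{2/\pi}<\frac45$. Moreover
\[
5x_+^3+8x^2\leq8|x|^3+4|x|+2x\,,
\]
the difference being $x(3x^2-8x+6)$ for $x\geq0$ and $2|x|(2|x|-1)^2$ for $x<0$. Setting $x=\xi_1$ and using $\E[|\xi_1|]\leq1$, we get $\E[(\xi_1)_+^3]+\frac45\leq\frac85\beta$. Therefore
\begin{equation}\label{eq:smooth}
\E[g(W)]-\E[g(Z)]<\frac{4\beta}{15\sqrt n}\leq\frac23\,\delta\,.
\end{equation}
Adding \eqref{eq:gauss}, \eqref{eq:monotone} and \eqref{eq:smooth} proves the lemma.
\end{proof}

From now on, as in \citet{UTH23}, $X$ is nondegenerate on $\cS_K$ with $\mu\in L_k$ and $\E[\dis^3(X,\bo)]<\infty$. Put
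\begin{gather*}
z_{n,i}=\frac{\sqrt n\,m_i}{\sigma_i}\,,\qquad
\delta_{n,i}=\frac{C_S\,\E[|F_i(X)-m_i|^3]}{\sqrt n\,\sigma_i^3}\,,\\
p_n=\sum_{i=1}^K\big(\Phi(z_{n,i})+\delta_{n,i}\big)\,,\qquad
p_{n,k}=\Phi(z_{n,k})-\delta_{n,k}\,.
\end{gather*}
These expressions presuppose $\sigma_i>0$. If $\sigma_i=0$, nondegeneracy makes $F_i(X)$ a negative constant. Then $i\neq k$, the $i$-th term in Lemma \ref{lem:legs} vanishes, and we omit $i$ from all sums.

\begin{Th}\label{th:main}
For every $n\in\N$,
\begin{equation}\label{eq:main}
0<\md<p_n+\frac{nm_k^2}{4\sigma_k^2}\sum_{i=1}^K\delta_{n,i}\,.
\end{equation}
In particular, let $N\geq1$ and $l\geq2$ be integers such that
\[
B_n:=p_n+\frac{nm_k^2}{\sigma_k^2}(1-p_{n,k})<1\qquad\text{for all }N\leq n\leq N^l\,.
\]
Then $X$ is finite sample sticky of level $\rho=\min_{N\leq n\leq N^l}(1-B_n)$, with scale $l$ and basis $N$.
\end{Th}

The second assertion is Theorem 8 of \citet{UTH23}, without its further hypotheses $p_n<1$ and $p_{n,k}\geq0$.

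\begin{proof}
By \eqref{eq:pair}, $m_i\leq-m_k<0$ for $i\neq k$. Hence, for all $i$, we have $m_i\leq F_i(\mu)$ and $\sigma_i^2=\E[\dis^2(X,\bo)]-m_i^2\leq\sigma_k^2$. Apply Lemma \ref{lem:line} with
\[
W=\frac{\sqrt n\,(\eta_{n,i}-m_i)}{\sigma_i}\,,\qquad
a=\frac{\sqrt n\,(F_i(\mu)-m_i)}{\sigma_i}\geq0\,,\qquad b=-z_{n,i}\,.
\]
Since $F_i(\mu)=\pm m_k$, we have $(a-b)^2=nm_k^2/\sigma_i^2$, and so
\[
n\,\E\big[(\eta_{n,i}-F_i(\mu))\,(\eta_{n,i})_+\big]
<\sigma_i^2\big(\Phi(z_{n,i})+\delta_{n,i}\big)+\frac{nm_k^2}{4}\,\delta_{n,i}\,.
\]
Sum over $i$, use Lemma \ref{lem:legs}, and divide by $\sigma_k^2$, which equals $\E[\dis^2(X,\mu)]$ by \eqref{eq:frechet}. This gives the upper bound in \eqref{eq:main}. The lower bound holds because, with positive probability, the whole sample and hence $\mu_n$ lie in a leg other than $L_k$.

Now let $B_n<1$. As $p_{n,k}<1$, also $p_n<1$, whence
\[
\sum_{i=1}^K\delta_{n,i}<1-\Phi(z_{n,k})\leq1-p_{n,k}\,.
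\]
Thus \eqref{eq:main} yields $0<\md<B_n\leq1-\rho$ for $N\leq n\leq N^l$, and $\rho\in(0,1)$. Finally, $\mu$ is nonsticky: $\mu_{n-1}=\mu_n=\mu$ forces $F_k(X_n)=m_k$, and since $\sigma_k>0$ this almost surely fails for infinitely many $n$.
\end{proof}

\section{Examples}

We use the family from \citet[Example 9]{UTH23}. For $t>0$, let $X$ be uniform on the $K$ points $(1,1),\ldots,(1,K-1)$ and $(K-1+Kt,K)$. Then $k=K$, $m_K=t$ and $\sigma_K^2=(K-1)(1+t)^2$. Neither example is needed for the proof above.

\begin{Ex}\label{ex:gap}
Let $A$ be the event that $F_i(\mu_n)=\eta_{n,i}$ for some $i$. The original argument obtains, without using the hypothesis $B_n<1$, the identity $\md=\md\Prb(A)+nm_k^2\sigma_k^{-2}\,\Prb(A^c)$. Together with $\md\leq1$ this would give
\begin{equation}\label{eq:false}
\md\leq\Prb(A)+\frac{nm_k^2}{\sigma_k^2}\,\Prb(A^c)\,.
\end{equation}
Take $K=10$ and $n=3$. As $t\downarrow0$, the $1000$ equally likely samples give the following distances.
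\[
\begin{array}{c|cccccc}
\lim\dis(\mu_3,\mu)&9&17/3&7/3&1&1/3&0\\\hline
\text{number of samples}&1&27&243&9&216&504
\end{array}
\]
Hence $\mathbf m_3\to\frac39\cdot2.304=0.768$. The last column counts the samples on three different legs among $L_1,\ldots,L_9$, and these make up $A^c$. So $\Prb(A)=0.496$, while $m_k\to0$. Both the identity and \eqref{eq:false} therefore fail for small $t$.
\end{Ex}

\begin{Ex}
For $K=3$ and $t=10^{-2}$, \citet[Figure 3(a)]{UTH23} report level $0.1$ with scale $2$ and basis $100$. Here $m_3/\sigma_3<0.00701$ and $m_1/\sigma_1=m_2/\sigma_2<-1/2$, and the three ratios $\E[|F_i(X)-m_i|^3]/\sigma_i^3$ sum to less than $3.62$. With $C_S=0.4748$ and $\Phi(z)\leq\frac12+z/\sqrt{2\pi}$ for $z\geq0$, inequality \eqref{eq:main} gives
\[
\md<\frac12+0.0028\sqrt n+\frac{1.94}{\sqrt n}+10^{-6}\qquad(10^2\leq n\leq10^4)\,.
\]
The right side is convex in $\sqrt n$ and below $0.8$ at both endpoints. So the level improves to $0.2$, with the same scale and basis.
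\end{Ex}

\end{document}
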